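# Least Squares with Vanishing Damping: Convergence of Bounded Iterations for Analytic Models and Almost All Data

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Meyer's global convergence theorem for Modified Damped Least Squares assumes a Jacobian of full rank and finitely many stationary points at each function value. For real analytic models and almost all observation vectors we remove both assumptions, while allowing a nonzero residual and damping factors that tend to zero. The iterates must stay in a compact set, the damping factors must be bounded, and the weights must be bounded and uniformly positive definite. The whole sequence then converges, with finite length, to a stationary point under any one of four conditions on the damping. One is that the damping factor at iteration i, multiplied by i, tend to infinity. Another allows it to be divided after each full step by factors tending to 1. Examples show that three of the conditions are sharp and that none of the four suffices for all data.

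## 1. Introduction

We consider the regression problem

$$\underset{\theta}{\text{minimize}}\quad s(\theta)\equiv\|f(\theta)-y\|^2, \tag{1.1}$$

where $y\in E^n$ is the vector of observations, f is a real analytic mapping from an open set $\Omega\subset E^p$ to $E^n$, and the norm is Euclidean. The main global result of Meyer [1, Theorem 2] states, for continuously differentiable f on $E^p$, that his Modified Damped Least Squares (MDLS) method converges to a stationary point if

(a) the level sets of s are compact,

(b) only finitely many stationary points share any one function value,

(c) the Jacobian $f'(\theta)$ has rank p everywhere, and

(d) the damping factors are bounded.

Damping is meant for singular problems, but (c) excludes them. For analytic f it is now known that (b) and (c) can be dropped if the damping stays away from zero [2]. The usual rules, however, drive the damping to zero. We ask how fast it may vanish when nothing is assumed about the rank, the stationary set, or the size of the residual.

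Section 2 describes the method. Section 3 proves convergence of bounded runs (defined there) for almost every y under each of four damping conditions, and compares this with earlier results. Section 4 gives damping rules that meet the conditions. Section 5 contains the examples that delimit the result.

Gradients are row vectors and other vectors are columns. Since the observations will be varied, we define

$$g(\theta,z)\equiv f'(\theta)^T(f(\theta)-z),\qquad\text{so that}\quad s'(\theta)^T=2g(\theta,y). \tag{1.2}$$

The letters c and C denote positive constants that do not depend on the iteration number and may change from line to line. "Almost every" refers to Lebesgue measure.

## 2. Damped Iterative Methods

Levenberg [3] and Marquardt [4] stabilized the Gauss-Newton method by adding a positive definite matrix to the normal equations. Hartley [5] used a one-dimensional search instead. MDLS combines the two. Fix $\beta\in(0,1)$ and write $F_i=f'(\theta^i)^Tf'(\theta^i)$ and $g_i=g(\theta^i,y)$.

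**Modified Damped Least Squares (MDLS) Method**

1) Choose a damping factor $\lambda_i\ge0$ and a symmetric positive definite matrix of weights $W_i$ such that $P_i=F_i+\lambda_iW_i$ is positive definite.

2) Solve $P_i\Delta_i=-g_i$.

3) Let $\gamma_i$ be the first of $\gamma=1,\frac12,\frac14,\ldots$ for which $\theta^i+\gamma\Delta_i\in\Omega$ and

$$s(\theta^i+\gamma\Delta_i)\le s(\theta^i)+\beta\gamma\, s'(\theta^i)\Delta_i. \tag{2.1}$$

4) Let $\theta^{i+1}=\theta^i+\gamma_i\Delta_i$.

Marquardt and Meyer take $W_i=D_i$, the diagonal part of $F_i$. The other common choice is $W_i=I$.

A run of the method will be called *bounded* if its iterates lie in a compact subset of $\Omega$, its damping factors are bounded, and the eigenvalues of the $W_i$ lie in a fixed interval $[\omega_1,\omega_2]$ with $\omega_1>0$. The first two requirements follow from (a) and (d). The third then holds for $W_i=I$, and for $W_i=D_i$ if no column of $f'$ vanishes at any point of $\Omega$.

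We denote the least eigenvalue of $P_i$ by $\mu_i$. Since $\mu_i\ge\omega_1\lambda_i$, any lower bound required of $\mu_i$ can be enforced through $\lambda_i$. Under Meyer's hypotheses $\mu_i$ is bounded away from zero.

## 3. Theoretical Results and Comparison

If some $g_i$ vanishes, the iterates remain at that stationary point. We therefore assume that $g_i\neq0$ for all i, and define the positive numbers

$$N_i=\Delta_i^TP_i\Delta_i=-\tfrac12s'(\theta^i)\Delta_i,\qquad \phi_i=s(\theta^i)-s^*,\quad\text{where } s^*=\lim s(\theta^i).$$

**Lemma 1:** In a bounded run,

$$\|g_i\|^2\le CN_i,\qquad \|f'(\theta^i)\Delta_i\|^2\le N_i,\qquad \mu_i\|\Delta_i\|^2\le N_i, \tag{3.1}$$

$$\phi_i-\phi_{i+1}\ge2\beta\gamma_iN_i,\qquad \gamma_i\ge cN_i/\|\Delta_i\|^2\ge c\mu_i. \tag{3.2}$$

**Proof:** The $P_i$ are bounded, so only the bound on $\gamma_i$ needs an argument. From $N_i=(y-f(\theta^i))^Tf'(\theta^i)\Delta_i$ and (3.1) we get $N_i\le s(\theta^0)$. Choose $r,L>0$ so that all points within distance r of an iterate lie in $\Omega$ and satisfy $\|s''\|\le L$. Put $c_0=\min\{r^2/s(\theta^0),\,4(1-\beta)/L\}$.

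If $\gamma\le\min\{1,c_0N_i/\|\Delta_i\|^2\}$, then $\gamma\|\Delta_i\|\le r$ and

$$s(\theta^i+\gamma\Delta_i)-s(\theta^i)\le-2\gamma N_i+\tfrac12L\gamma^2\|\Delta_i\|^2\le-2\beta\gamma N_i.$$

Every such $\gamma$ thus satisfies (2.1). The bound follows because $N_i/\|\Delta_i\|^2\le\|P_i\|\le C$. ∎

The next lemma is the length argument of Łojasiewicz [6], in the discrete form used in [2].

**Lemma 2:** Suppose that in a bounded run there is a $\rho\in(\frac12,1)$ such that

$$N_i/\|\Delta_i\|\ge c\,\phi_i^{\rho} \tag{3.3}$$

for all large i. Then $\sum\|\theta^{i+1}-\theta^i\|<\infty$, $\phi_i=O(i^{-1/(2\rho-1)})$, and the limit $\theta^*$ satisfies $\|\theta^i-\theta^*\|=O(\phi_i^{1-\rho})$. If $s'(\theta^*)\ne0$, then $\sum\gamma_i$ and $\sum\mu_i$ are finite. A sufficient condition for (3.3) is

$$\mu_iN_i\ge c\,\phi_i^{2\rho}. \tag{3.4}$$

**Proof:** By (3.2), (3.3) and concavity,

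$$\gamma_i\|\Delta_i\|\le C\phi_i^{-\rho}(\phi_i-\phi_{i+1})\le C(\phi_i^{1-\rho}-\phi_{i+1}^{1-\rho}).$$

Summation gives the length and distance estimates. Also $\phi_i-\phi_{i+1}\ge cN_i^2/\|\Delta_i\|^2\ge c\phi_i^{2\rho}$. Hence $\phi_i^{1-2\rho}$ increases by at least a fixed amount at each late iteration, which gives the rate.

If $s'(\theta^*)\ne0$, then $N_i\ge c$ by (3.1), and (3.2) shows that both series converge. Finally, $N_i/\|\Delta_i\|\ge(\mu_iN_i)^{1/2}$ by (3.1). ∎

The gradient inequality of Łojasiewicz gives $N_i\ge c\phi_i^{2\rho}$ for some $\rho<1$. This yields (3.4) when $\mu_i\ge c$, but $\rho$ may be too close to 1 to absorb a vanishing factor $\mu_i$. We shall instead apply a gradient inequality to a neighboring regression problem, with observations $y-f'(\theta^i)\Delta_i$. For that problem the gradient at $\theta^i$ carries a factor $\lambda_i$. Reading a computed point as the solution of a perturbed problem is the idea of backward error analysis; for linear least squares see [7].

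To compare the two problems we need estimates that are uniform in the observations. A set or mapping is called *definable* if it is globally subanalytic. The restriction of an analytic mapping to a finite union of closed balls in its domain is definable. We use the following facts, the first three of which are standard [8].

1) Sets and mappings described by first-order formulas in terms of definable ones are definable. A definable family of nonempty sets has a definable selection.

2) A definable set is a finite union of connected analytic manifolds (cells). These may be chosen so that a given definable mapping is analytic on each.

3) Let a definable subset of $E^n\times E^1$ have finite fibers over $E^n$. There are finitely many open sets, covering almost all of $E^n$, over each of which it is the union of the graphs of definable analytic functions $\sigma_1<\dots<\sigma_k$, with $k\ge0$.

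4) (Puiseux's theorem with parameters, Pawłucki [9].) Let $G\subset E^n$ be an open ball and let $\psi:G\times(0,1)\to E^p$ be bounded and definable. For almost every $y\in G$ there is an integer $q\ge1$ such that $\psi(z,\tau^q)$ agrees, for z near y and small $\tau>0$, with a mapping analytic near $(y,0)$.

(It does not matter whether $\psi$ is assumed analytic in 4). By cell decomposition, almost every point of G lies in a ball $G'$ such that $\psi$ is analytic on some $G'\times(0,t_0)$.)

**Lemma 3:** Let $K\subset\Omega$ be a finite union of closed balls. The following holds for almost every y. If $\bar s$ is the value of s at a stationary point in K, there are an analytic function $\sigma$ near y with $\sigma(y)=\bar s$, and constants $\eta,C>0$ and $\epsilon\in(0,1)$, such that

$$\Phi(\theta,z)\equiv\|f(\theta)-z\|^2-\sigma(z)$$

satisfies

$$|\Phi(\theta,z)|\le C\|g(\theta,z)\|^{1+\epsilon},\qquad \|\Phi_z(\theta,z)\|\le C\|g(\theta,z)\| \tag{3.5}$$

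whenever $\theta\in K$, $\|z-y\|\le\eta$ and $|\Phi(\theta,z)|\le\eta$.

(Subscripts denote partial derivatives. The first estimate is a uniform Łojasiewicz inequality. The second is a real version of the generic equisingularity estimates originating with Teissier [10]. We prove the form that we need.)

**Proof:** For fixed z, the function $\|f(\theta)-z\|^2$ is constant on each cell of $\{\theta\in K: g(\theta,z)=0\}$. It therefore has finitely many stationary values on K, and 3) applies to these values. Cover the open sets in 3) by countably many balls whose closures lie in them. It suffices to treat one ball G and one branch $\sigma=\sigma_j$.

Choose $\eta>0$ smaller than every gap between branches over the closure of G. For $z\in G$ and $0<t<1$ the set

$$A(z,t)=\{\theta\in K:\ |\Phi(\theta,z)|\le\eta,\ \|g(\theta,z)\|\le t\}$$

is nonempty and compact. Let $\psi(z,t)$ be a definable selection from these sets. By 4), for almost every $y\in G$ there is a q such that $\vartheta(z,\tau)=\psi(z,\tau^q)$ extends analytically to a neighborhood of $(y,0)$. So does

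$$\Psi(z,\tau)=\Phi(\vartheta(z,\tau),z).$$

For $\tau>0$ we have $\|g(\vartheta,z)\|\le\tau^q$. Thus $\vartheta(z,0)\in K$ is stationary for the observations z, with value within $\eta$ of $\sigma(z)$. The choice of $\eta$ gives $\Psi(z,0)=0$. Moreover,

$$\Psi_\tau=2g(\vartheta,z)^T\vartheta_\tau=O(\tau^q).$$

It follows that $\Psi$ is $\tau^{q+1}$ times an analytic function. Consequently, uniformly for z near y,

$$\Phi(\vartheta,z)=O(\tau^{q+1}),\qquad \Phi_z(\vartheta,z)=\Psi_z-2g(\vartheta,z)^T\vartheta_z=O(\tau^q).$$

Apply this to a selection maximizing $|\Phi|$ on $A(z,t)$, and to a selection maximizing $\|\Phi_z\|$. For almost every y we obtain $|\Phi|\le Ct^{1+\epsilon}$ and $\|\Phi_z\|\le Ct$ on $A(z,t)$, for z near y and $0<t<t_0$, with some $\epsilon\in(0,1)$.

Letting t decrease to $\|g(\theta,z)\|$ proves (3.5) when $\|g\|<t_0$. When $\|g\|\ge t_0$ it suffices to enlarge C. Finally, reduce $\eta$ so that $\|z-y\|\le\eta$ places z in the neighborhood used. ∎

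**Theorem 1:** There is a set $Y\subset E^n$ of measure zero, depending only on f, with the following property. For every $y\notin Y$ and every bounded run there is an $\alpha\in(0,1)$ such that, for all large i,

$$\phi_i\le C\left\{(\lambda_iN_i)^{1/(1+\alpha)}+\|g_i\|\,N_i^{1/2}\right\}. \tag{3.6}$$

In particular, at each such iteration

$$N_i\ge c\,\phi_i\qquad\text{or}\qquad\lambda_iN_i\ge c\,\phi_i^{1+\alpha}. \tag{3.7}$$

**Proof:** Let Y be the union of the exceptional sets of Lemma 3 over the countably many K formed from balls with rational centers and radii. One such K contains the iterates. If $s^*$ is not a stationary value on K, then $\|g_i\|$ and $N_i$ are bounded away from zero and (3.6) is immediate.

Otherwise apply Lemma 3 with $\bar s=s^*$, and define $\alpha$ by $1/(1+\alpha)=(1+\epsilon)/2$. We have $\Phi(\theta^i,y)=\phi_i\to0$, and $\Phi$ is Lipschitz in z near y, uniformly on K. Hence there is an $\eta_1>0$ such that (3.5) applies at $(\theta^i,z)$ for all large i and all $\|z-y\|\le\eta_1$.

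If $N_i>\eta_1^2$, the first estimate in (3.5) gives $\phi_i\le C\|g_i\|\le C\|g_i\|N_i^{1/2}$.

If $N_i\le\eta_1^2$, put $z^i=y-f'(\theta^i)\Delta_i$. Then $\|z^i-y\|\le N_i^{1/2}\le\eta_1$, and the equation $P_i\Delta_i=-g_i$ reads

$$g(\theta^i,z^i)=g_i+F_i\Delta_i=-\lambda_iW_i\Delta_i.$$

Since $\lambda_i\Delta_i^TW_i\Delta_i\le N_i$ and $\omega_1\lambda_i\|\Delta_i\|\le\|g_i\|$, we have

$$\|g(\theta^i,z^i)\|^2\le\omega_2\lambda_iN_i,\qquad \|g(\theta^i,z^i)\|\le(\omega_2/\omega_1)\|g_i\|.$$

As g is affine in z, the second bound gives $\|g(\theta^i,z)\|\le C\|g_i\|$ on the whole segment from y to $z^i$. The two estimates (3.5) now yield

$$\phi_i\le|\Phi(\theta^i,z^i)|+C\|g_i\|\,\|z^i-y\|\le C(\lambda_iN_i)^{(1+\epsilon)/2}+C\|g_i\|N_i^{1/2}.$$

This is (3.6). The alternative (3.7) follows because $\|g_i\|N_i^{1/2}\le CN_i$. ∎

We can now prove the main result.

**Theorem 2:** Let f be real analytic and let $y\notin Y$. Suppose that a bounded run of MDLS satisfies one of the following conditions:

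(i) $i\,\mu_i\to\infty$;

(ii) $\lambda_i>0$ and $\lambda_{i+1}\ge(1-\epsilon_i\gamma_i)\lambda_i$ for all i, where $0\le\epsilon_i\to0$;

(iii) $\mu_i\ge c\,\|s'(\theta^i)\|^{\delta}$ for all large i, where $0<\delta<2$;

(iv) $\mu_i\ge c\,\|\Delta_i\|^k$ for all large i, where $k>0$ is arbitrary.

Then $\sum\|\theta^{i+1}-\theta^i\|<\infty$, and the iterates converge to a stationary point $\theta^*$ of s. Moreover, for some $\epsilon>0$,

$$s(\theta^i)-s(\theta^*)=O(i^{-1-\epsilon}),\qquad\|\theta^i-\theta^*\|=O(i^{-\epsilon}).$$

**Proof:** We first verify (3.3) or (3.4) in each case. Throughout, i is large, so that in particular $\phi_i\le1$.

*Case (i).* By (3.7),

$$\mu_iN_i\ge c\,\phi_i\min\{\mu_i,\phi_i^\alpha\}. \tag{3.8}$$

By (3.2), therefore, $\phi_{i+1}\le\phi_i(1-c\min\{\mu_i,\phi_i^\alpha\})$. Put $X_i=\phi_i^{-\alpha}$. The inequality $(1-t)^{-\alpha}\ge1+\alpha t$ gives

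$$X_{i+1}\ge X_i+c_1\min\{\mu_iX_i,1\}$$

for some $c_1>0$. Choose $i_0$ so that this inequality and $c_1i\mu_i\ge1$ hold for $i\ge i_0$. Let $a=\min\{c_1,X_{i_0}/i_0\}$. Induction shows that $X_i\ge ai$ for $i\ge i_0$. Thus $\mu_iX_i\to\infty$, and the minimum in (3.8) is eventually $\phi_i^\alpha$. This proves (3.4).

*Case (ii).* Put $R_i=\phi_i^\alpha/\lambda_i$. By (3.7),

$$N_i\ge c\,\phi_i\min\{1,R_i\}. \tag{3.9}$$

If $R_i\ge1$, then (3.2) gives $\phi_{i+1}\le(1-c_2\gamma_i)\phi_i$ for some $c_2>0$. Once $\epsilon_i\le\min\{\alpha c_2,\frac12\}$, it follows that

$$R_{i+1}\le R_i\,\frac{1-\alpha c_2\gamma_i}{1-\epsilon_i\gamma_i}\le R_i.$$

If $R_i<1$, then $R_{i+1}\le2$. So $R_i$ is bounded, and (3.9) gives $N_i\ge c\phi_iR_i$. This says that $\lambda_iN_i\ge c\phi_i^{1+\alpha}$, which implies (3.4).

*Case (iii).* Put $Q_i=\mu_iN_i$. By (3.1), $\|g_i\|^{2+\delta}\le CQ_i$, and so

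$$\|g_i\|N_i^{1/2}\le C\|g_i\|^{1-\delta/2}Q_i^{1/2}\le CQ_i^{2/(2+\delta)}.$$

Substitution in (3.6) gives (3.4) with $2\rho=1+\max\{\alpha,\delta/2\}<2$.

*Case (iv).* The second alternative in (3.7) gives (3.3) with exponent $(1+\alpha)/2$. Under the first, we use $\|\Delta_i\|^{k+2}\le C\mu_i\|\Delta_i\|^2\le CN_i$ to obtain

$$N_i/\|\Delta_i\|\ge cN_i^{(k+1)/(k+2)}\ge c\,\phi_i^{(k+1)/(k+2)}.$$

Hence (3.3) holds with the larger of the two exponents.

Lemma 2 now gives everything except stationarity. If $s'(\theta^*)\neq0$, it also gives $\sum\gamma_i<\infty$ and $\sum\mu_i<\infty$. The latter contradicts (i). It contradicts (iii) and (iv) as well, because $\|g_i\|$ and $\|\Delta_i\|\ge\|g_i\|/\|P_i\|$ would be bounded away from zero. Under (ii), finiteness of $\sum\gamma_i$ keeps $\lambda_i$ bounded away from zero, which again contradicts $\sum\mu_i<\infty$. ∎

The set Y is fixed before the starting point, the weights, $\beta$ and the damping factors are chosen. All of these may depend on y. If the observation errors have a joint density, then $y\notin Y$ with probability one.

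For comparison, we record what the classical argument gives for all y. Section 5 shows that its hypothesis cannot be relaxed to any fixed power of i.

**Theorem 3:** For every $y\in E^n$, the conclusions of Theorem 2 hold for each bounded run in which $i^a\mu_i\to\infty$ for all $a>0$.

**Proof:** The gradient inequality [6] and compactness give $\|g_i\|^2\ge c\phi_i^{1+\alpha}$ for large i and some $\alpha\in(0,1)$. By Lemma 1, $X_i=\phi_i^{-\alpha}$ satisfies $X_{i+1}\ge X_i+c\mu_i\ge X_i+ci^{-1/2}$. Hence $\phi_i=O(i^{-1/2})$, and eventually $\mu_i\ge\phi_i^{(1-\alpha)/2}$. This gives (3.4) with $2\rho=(3+\alpha)/2$. Since $\sum\mu_i=\infty$, Lemma 2 completes the proof. ∎

Let us compare Theorem 2 with earlier work. Meyer needs less smoothness, but requires (b) and (c). Absil, Mahony and Andrews [2] treat analytic functions under a uniform angle condition, which MDLS is guaranteed to satisfy when $\inf\mu_i>0$. The variable metric theorem of Frankel, Garrigos and Peypouquet [11] allows the metrics to grow, but bounds the ratio of the largest eigenvalue of one to the smallest eigenvalue of the next. Theorem 2 permits $\mu_i\to0$ and unbounded condition numbers.

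Vanishing damping has been analyzed near zero-residual solutions by Yamashita and Fukushima [12] and by Ahookhosh et al. [13], among others. The closest results for nonzero residuals are those of Behling, Gonçalves and Santos [14] and Filippozzi et al. [15]. Their convergence theorems for the whole sequence are local. They assume that $\|s'\|$ bounds the distance to the stationary set, and they restrict the size of $f'(\theta)^T(f(\theta^*)-y)$. When the rank drops, they let the damping vanish only if that vector is of higher than first order in $\theta-\theta^*$. None of these assumptions is made here.

Generic data have been exploited by Drusvyatskiy, Ioffe and Lewis [16] for semialgebraic optimization, and by Hu and Ye [17] for least squares over smooth varieties. In our setting genericity does not restore hypothesis (c). The model (5.1) below has a singular Jacobian at its global minimizers for every y with $y_3<0$.

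## 4. Computational Devices

Suppose that the iterates and weights are as in a bounded run. The constant $c_0$ in Lemma 1 does not depend on the damping factors, and the full step is accepted whenever $\lambda_i\ge1/(c_0\omega_1)$. Each of the following rules therefore keeps the damping bounded, and Theorem 2 applies to it for $y\notin Y$.

a) Take $\lambda_0>0$ and numbers $\nu_i\ge1$ with $\nu_i\to1$, and set

$$\lambda_{i+1}=\begin{cases}\lambda_i/\nu_i&\text{if }\gamma_i=1,\\ 4\lambda_i&\text{if }\gamma_i<1.\end{cases} \tag{4.1}$$

Condition (ii) holds with $\epsilon_i=1-1/\nu_i$. There is no floor on the damping. For example, $\nu_i=1+1/\log(i+2)$ lets it decrease almost geometrically while full steps succeed.

b) Use (4.1) with a fixed divisor, as Marquardt and Meyer do after successful steps, but impose a floor. The floor $(i+1)^{-a}$ with $0<a<1$ gives (i). The floor $c\|s'(\theta^i)\|^\delta$ with $0<\delta<2$ gives (iii).

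c) Dispense with the search, as Marquardt does. Fix $\nu>1$ and $k>0$. Start from the previous positive damping factor divided by $\nu$. Multiply it by $\nu$ until the full step satisfies (2.1) and $\lambda_i\ge c\|\Delta_i\|^k$. The second test also holds for all sufficiently large damping factors, since $\|\Delta_i\|\le\|g_i\|/(\omega_1\lambda_i)$. This rule gives (iv).

## 5. Examples

All the examples are bounded runs with Meyer's weights $W_i=D_i$ and an arbitrary $\beta\in(0,1)$. (Mascarenhas [18] gave an earlier divergence example for the undamped Gauss-Newton method.)

The first two use the orthogonal coordinates $u=(\theta_1+\theta_2)/\sqrt2$, $v=(\theta_1-\theta_2)/\sqrt2$ and the polynomial model

$$f=(u,\ u^2/2,\ B(v))^T,\qquad B(v)=(v^2-1)^2/8. \tag{5.1}$$

Here $s=U(u)+V(v)$, where

$$U'(u)=u^3+2(1-y_2)u-2y_1,\qquad V(v)=(B(v)-y_3)^2.$$

Hypotheses (a) and (b) hold for every y. The weights are $D=dI$, with $d=(1+u^2+B'^2)/2$. Write $\ell=\lambda d$.

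Let $0<\kappa\le1/10$ and $\kappa^2\le(1-\beta)/2$. Define the open set

$$O_\kappa=\{y:\ |y_1|<\kappa^3/2,\ \ 0<1-y_2<\kappa^2/2,\ \ |y_3+1|<1/10\}.$$

For $y\in O_\kappa$, and also for $y=(0,1,-1)^T$, the function U is strictly convex with minimizer $u^*\in(-\kappa,\kappa)$. The global minimizers of s are $(u^*,\pm1)$.

We work where $|u|\le\kappa$, $u\ne u^*$, $0.9\le|v|\le1.1$ and $0<\ell\le1$. There $0\le U''\le4\kappa^2$, $|U'|\le1$, $|V'|\le1$, $|B'|\le B'(1.1)=0.1155$ and $\frac12\le d\le1$. The least eigenvalue and the correction are

$$\mu=B'^2+\ell,\qquad \Delta u=-\frac{U'}{2(1+u^2+\ell)},\qquad\Delta v=-\frac{V'}{2\mu}. \tag{5.2}$$

Thus $|U'|/6\le|\Delta u|\le|U'|/2$. For $\gamma\le1$, the variable u moves toward $u^*$ without reaching it, and

$$1-2\kappa^2\gamma\le U'(u+\gamma\Delta u)/U'(u)\le1. \tag{5.3}$$

With $b=(1-\beta)/12$, Taylor's formula gives

$$U(u+\gamma\Delta u)-U(u)-\beta\gamma U'\Delta u\le-(1-\beta-\kappa^2)\gamma|U'\Delta u|\le-b\gamma U'^2.$$

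Hence (2.1) holds whenever

$$V(v+\gamma\Delta v)-V(v)+\beta\gamma|V'\Delta v|\le b\gamma U'^2. \tag{5.4}$$

**Leaping with Full Steps**

We construct nonconvergent runs with $\gamma_i\equiv1$ in three situations:

1. $\lambda_{i+1}=\lambda_i/\nu_i$ for any prescribed $\nu_i\ge\nu>1$, for every y in an open set;
2. $\lambda_i=c\|s'(\theta^i)\|^2$ with c small, for every y in an open set;
3. $\lambda_{i+1}/\lambda_i\to1$, for $y=(0,1,-1)^T$.

First take full steps without testing (2.1). Suppose that each $\lambda_i$ is a continuous function of $\theta^i$ with values in $(0,1/100]$. Fix $u_0\ne u^*$ in $[-\kappa,\kappa]$ and let $J=[1,1.1]$.

At $v=1$ we have $\Delta v=0$. At $v=1.1$,

$$\Delta v\le-\frac{0.9\cdot0.1155}{0.1155^2+0.01}<-4.$$

The symmetric statements hold on $-J$. Suppose that $v_0\mapsto(-1)^iv_i$ maps a compact interval continuously onto J. On that interval $(-1)^{i+1}v_{i+1}$ takes the value $-1$ and a value above 1.1, so it maps some compact subinterval onto J. Starting from J and intersecting these nested intervals, we find a $v_0$ with

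$$(-1)^iv_i\in J\quad\text{for all } i.$$

Along this sequence $|\Delta v|\le2.2$. By (5.2), $0.9|B'|\le2.2(B'^2+\ell)$. Since $|B'|\le0.1155$, this gives $|B'|\le3.5\ell$ and $\mu\le1.5\ell$, and therefore $|V'(v_i)|\le7\lambda_i$. Also $V'$ is increasing on J, so

$$V(v_{i+1})-V(v_i)\le V(v_{i+1})-V(1)\le|V'(v_{i+1})|/10.$$

By (5.4), the sequence is a run of MDLS provided that

$$16(\lambda_i+\lambda_{i+1})\le b\,U'(u_i)^2\quad\text{for all } i. \tag{5.5}$$

In situation 1, choose $\kappa$ with $(1-2\kappa^2)^2\ge1/\nu$. Take any $y\in O_\kappa$ and $32\lambda_0\le bU'(u_0)^2$. Then (5.5) follows from (5.3).

In situation 2, take any $y\in O_\kappa$ and $64c\le b$. Then $\lambda_i\le cU'(u_i)^2+49c\lambda_i^2$. Hence $\lambda_i\le2cU'(u_i)^2$, which gives (5.5).

In situation 3, take $\lambda_i=(b/32)U'(u_i)^2$, so that (5.5) holds. Here $U'=u^3$, and (5.2) shows that $u_i\to0$ and $u_{i+1}/u_i\to1$. Thus $\lambda_{i+1}/\lambda_i\to1$.

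In each case the damping factors are at most $1/100$, as was supposed.

Situation 1 shows that $\epsilon_i\to0$ in (ii) cannot be replaced by $\epsilon_i\le\epsilon$ for any universal $\epsilon>0$. In particular, for nonincreasing $\nu_i\ge1$, bounded runs of (4.1) converge for all analytic models and almost all data *if and only if* $\nu_i\to1$. Situation 2 shows that (iii) fails at $\delta=2$. Situation 3 shows that exceptional data occur under (ii).

**Damping at Least A/i**

Let $A>0$ be arbitrary. We show that for small $\kappa$ and every $y\in O_\kappa$ there is a nonconvergent run with $\mu_i\ge A/i$ for all large i. Thus (i) cannot be weakened to $\liminf i\mu_i\ge A$ for any universal A, nor to $\sum\mu_i=\infty$.

Put $x=|v|-1$. Since $V''(\pm1)=-2y_3$, there is an absolute constant $\bar x\le1/100$ such that $1\le V''\le3$ and $B'^2\le2x^2$ for $|x|\le5\bar x$. Start with $u_0\ne u^*$ and $x_0\ne0$, so near a minimizer that the initial level set lies in $|u|\le\kappa$, $|x|\le\bar x$.

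Let $a_0=1/100$ and $a_i=\min\{1/100,A/i\}$. Call an iteration *admissible* if $a_i\le\ell_i\le1$ and $x_{i+1}\ne0$. It suffices to show that every finite admissible run has an admissible continuation in which v changes sign. Suppose that one has none. By symmetry we may assume that $v>0$ at its last point.

Continue this run with $\mu_i$ between $B'(v_i)^2+a_i$ and twice that number. Then $a_i\le\mu_i\le4x_i^2+2a_i<1/6$. Write $\Delta v=-T_ix_i$, so that $\frac12\le\mu_iT_i\le\frac32$ and $T_i>3$. An interval of choices of $\mu_i$ places $T_i$ in $2^m[\frac54,\frac32]$ for some integer m. Choose from this interval, avoiding the countably many values for which a trial point has $|v|=1$.

These iterations are admissible, so v stays positive. With $t_i=\gamma_iT_i$ we have

$$x_{i+1}=(1-t_i)x_i,\qquad|1-t_i|\ge\tfrac14,\qquad\tfrac23t_i\mu_i\le\gamma_i\le2t_i\mu_i. \tag{5.6}$$

We first bound $t_i$ and $|x_i|$ from below. If $t_i\le3$, then $\gamma_i<1$, so (5.4) fails at $2\gamma_i$. That trial point lies within $5|x_i|$ of $v=1$, and Taylor's formula gives

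$$3t_i^2x_i^2>(1-\beta)t_ix_i^2+b\gamma_iU'(u_i)^2.$$

Hence $t_i>(1-\beta)/3$ at every iteration of the continuation. Also, $t_i\le3$ implies

$$x_i^2>E_i\equiv\tfrac{2}{27}\,b\,a_iU'(u_i)^2.$$

Thus $|x_i|$ at least doubles whenever $x_i^2\le E_i$, and by (5.6) it never shrinks by more than a factor of 4. Since $E_i$ is nonincreasing,

$$x_i^2\ge E_i/16\quad\text{for all large } i. \tag{5.7}$$

We next bound $t_i$ from above. Since s decreases and U is convex, for large i

$$\tfrac12(1-t_i)^2x_i^2-\tfrac32x_i^2\le V(v_{i+1})-V(v_i)\le\tfrac12\gamma_iU'(u_i)^2\le t_i(4+432/b)x_i^2.$$

The last inequality uses (5.6) and (5.7). Hence $t_i\le\bar t$, where $\bar t\ge1$ depends only on $\beta$.

By (2.1), $s(\theta^i)-s(\theta^{i+1})\ge\beta t_ix_i^2$, so $\sum x_i^2<\infty$. Also $\gamma_i\le8\bar tx_i^2+4\bar tA/i$ for large i. From (5.3) and $1-2\kappa^2\gamma\ge e^{-4\kappa^2\gamma}$ we get $|U'(u_i)|\ge c\,i^{-16\kappa^2\bar tA}$. We may suppose that $\kappa$ was chosen with $128\kappa^2\bar tA\le1$. Then, using (5.7),

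$$U'(u_i)^2\ge c\,i^{-1/4},\qquad|x_i|\ge c\,i^{-5/8}. \tag{5.8}$$

There are arbitrarily large i with $x_i^2\le1/i$. For such an i, let $j\ge i$ be the first index with $x_j>0$. While x stays negative, each iteration multiplies $|x|$ by at most $1-(1-\beta)/3$. By (5.8), therefore, j exists, and $j\le2i$ when i is large. It follows that

$$c\,j^{-5/8}\le x_j\le\bar t\,|x_i|\le Cj^{-1/2}.$$

At iteration j, choose instead $\mu_j=V'(v_j)/(4v_j)$, which lies in $[x_j/5,x_j]$. Then $\Delta v=-2v_j$, and $\ell_j\ge x_j/10\ge a_j$ for large j. With $\gamma=1$, the left side of (5.4) is at most $7x_j\le Cj^{-1/2}$, whereas the right side is at least $cj^{-1/4}$. For large j the full step is accepted. This admissible iteration gives $v_{j+1}=-v_j$, a contradiction.

**Drifting at Exceptional Data**

Let $a>0$ be arbitrary. We construct an analytic model and a nonconvergent run in which, for all large i,

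$$\mu_i\ge\max\{i^{-a},\ \|s'(\theta^i)\|^a,\ \|\Delta_i\|^a\}. \tag{5.9}$$

Thus exceptional data occur under (i), (iii) and (iv), and no single exponent suffices in Theorem 3.

Choose an integer $m\ge6$ with $2/(m-1)<a$. Every symmetric matrix is orthogonally similar to one with constant diagonal. We may therefore choose an orthogonal Q such that $Q^T\mathrm{diag}(1,4,0)Q$ has all diagonal entries equal to $5/3$. Put $(u,v,w)^T=Q\theta$, $y=0$ and

$$f=(\cos u,\ \sin u,\ \cos2v,\ \sin2v,\ u^m,\ v^m,\ u^m(v-uw))^T.$$

Then $s=2+u^{2m}+v^{2m}+u^{2m}(v-uw)^2$, and $D-\frac53I$ is positive semidefinite everywhere.

Write $h=u^{2m-2}$, $\tau=v/u$ and $\ell=\frac53\lambda$. We use only $\ell=1$ and $\ell=u^4$. The estimates below are uniform for small $u>0$, $1\le\tau\le2$ and $0\le w\le3$. In the coordinates $(u,v,w)$,

$$P=\mathrm{diag}(1+\ell,\,4+\ell,\,\ell)+O(h),\qquad\mu\ge\ell\ge u^4,$$

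$$g=h\,\big(mu+O(u^3),\ \ mv\tau^{2m-2}+O(u^3),\ \ u^4(w-\tau)\big)^T.$$

The $O(h)$ term changes $P^{-1}$ by $O(hu^{-8})$. It therefore changes $\Delta$ by $O(h^2u^{-7})=O(hu^3)$. Along the step $s''=O(h)=o(\mu)$, so the full step is accepted. Its effect is

$$\begin{aligned}
u_{i+1}-u_i&=-h_iu_i\left[\frac{m}{1+\ell_i}+O(u_i^2)\right],\\
\tau_{i+1}-\tau_i&=h_i\left[m\tau_i\Big(\frac1{1+\ell_i}-\frac{\tau_i^{2m-2}}{4+\ell_i}\Big)+O(u_i^2)\right],\\
w_{i+1}-w_i&=h_i\left[\frac{u_i^4}{\ell_i}(\tau_i-w_i)+O(u_i^3)\right].
\end{aligned} \tag{5.10}$$

Fix $\tau'$ and $\tau''$ with $(5/2)^{1/(2m-2)}<\tau'<\tau''<4^{1/(2m-2)}$. Start with $\tau_0=w_0=1$ and $u_0>0$ small. Use $\ell=u^4$ until $\tau>\tau''$, then $\ell=1$ until $\tau<\tau'$, and repeat.

By (5.10), $\tau$ increases in phases of the first kind and decreases in those of the second, by an amount between $ch_i$ and $Ch_i$ per iteration. It therefore stays in $[1,2]$. The number $w_{i+1}$ is a convex combination of $w_i$ and $\tau_i$, up to an error $O(h_iu_i^3)$. By the first line of (5.10) these errors sum to $O(u_0^3)$, so w stays in $[0,3]$. The estimates thus remain valid.

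The first line also shows that $1/h_{i+1}-1/h_i$ lies between two positive constants. Hence $c/i\le h_i\le C/i$ for $i\ge1$. In particular $\sum h_i=\infty$, and every phase ends. Since $\mu_i\ge h_i^{2/(m-1)}$ and $\|g_i\|+\|\Delta_i\|=O(h_i)$, (5.9) follows.

Suppose that $w_i\to w^*$. Choose a closed interval of positive length in $(\tau',\tau'')$ that does not contain $w^*$. In each late phase with $\ell=u^4$, the variable $\tau$ crosses this interval, and the $h_i$ for which $\tau_i$ lies in it sum to at least a fixed positive number. During the crossing $\tau_i-w_i$ has one sign and is bounded away from zero. By (5.10), w changes by at least a fixed amount in every such phase. This contradicts its convergence.

In conclusion, for bounded runs on analytic models, a lower bound $\mu_i\ge c\,i^{-a}$ with $a>0$ never guarantees convergence for all data. It guarantees convergence for almost all data exactly when $a<1$. The examples rely on specially chosen starting points or damping factors, so they limit what can be guaranteed and do not describe typical runs.

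## REFERENCES

1. R. R. Meyer, "Theoretical and Computational Aspects of Nonlinear Regression," in Nonlinear Programming (J. B. Rosen, O. L. Mangasarian and K. Ritter, eds.), Academic Press, 1970, pp. 465-486.

2. P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," SIAM J. Optim., 16 (2005), pp. 531-547.

3. K. Levenberg, "A Method for the Solution of Certain Non-linear Problems in Least Squares," Quart. Appl. Math., 2 (1944), pp. 164-168.

4. D. W. Marquardt, "An Algorithm for Least-Squares Estimation of Nonlinear Parameters," J. SIAM, 11 (1963), pp. 431-441.

5. H. O. Hartley, "The Modified Gauss-Newton Method for the Fitting of Non-linear Regression Functions by Least Squares," Technometrics, 3 (1961), pp. 269-280.

6. S. Łojasiewicz, Ensembles Semi-analytiques, I.H.E.S. notes, 1965.

7. R. Karlson and B. Waldén, "Estimation of Optimal Backward Perturbation Bounds for the Linear Least Squares Problem," BIT, 37 (1997), pp. 862-869.

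8. L. van den Dries and C. Miller, "Geometric Categories and O-minimal Structures," Duke Math. J., 84 (1996), pp. 497-540.

9. W. Pawłucki, "Le Théorème de Puiseux pour une Application Sous-analytique," Bull. Polish Acad. Sci. Math., 32 (1984), pp. 555-560.

10. B. Teissier, "Cycles Évanescents, Sections Planes et Conditions de Whitney," Astérisque, 7-8 (1973), pp. 285-362.

11. P. Frankel, G. Garrigos and J. Peypouquet, "Splitting Methods with Variable Metric for Kurdyka-Łojasiewicz Functions and General Convergence Rates," J. Optim. Theory Appl., 165 (2015), pp. 874-900.

12. N. Yamashita and M. Fukushima, "On the Rate of Convergence of the Levenberg-Marquardt Method," Computing Suppl., 15 (2001), pp. 239-249.

13. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, "Local Convergence of the Levenberg-Marquardt Method under Hölder Metric Subregularity," Adv. Comput. Math., 45 (2019), pp. 2771-2806.

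14. R. Behling, D. S. Gonçalves and S. A. Santos, "Local Convergence Analysis of the Levenberg-Marquardt Framework for Nonzero-Residue Nonlinear Least-Squares Problems under an Error Bound Condition," J. Optim. Theory Appl., 183 (2019), pp. 1099-1122.

15. R. Filippozzi, E. Boos, D. S. Gonçalves and F. S. V. Bazán, "Convergence Analysis of Levenberg-Marquardt Method with Singular Scaling for Nonzero Residual Nonlinear Least-Squares Problems," arXiv:2408.10370.

16. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic Minimizing Behavior in Semialgebraic Optimization," SIAM J. Optim., 26 (2016), pp. 513-534.

17. S. Hu and K. Ye, "Generic Linear Convergence for Algorithms of Non-linear Least Squares over Smooth Varieties," arXiv:2503.06877.

18. W. F. Mascarenhas, "The Divergence of the BFGS and Gauss Newton Methods," Math. Program., 147 (2014), pp. 253-276.
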